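\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Trend estimation for time series with non-mixing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trend is observed at equidistant times under stationary ergodic noise. The noise need not have any moments, and its strong mixing coefficients need not tend to zero. We show that their limit $\alpha_\infty\in[0,1/4]$ determines the worst-case rate of estimation. If $\vartheta=1/2-2\alpha_\infty$ is positive, a level shift can be estimated at the rate $n^{-\vartheta+o(1)}$ and the increments of a trend of smoothness~$s$ at the rate $n^{-s\vartheta/(s+\vartheta)+o(1)}$, by a method which uses no information about the noise. Fractionally integrated Gaussian noise shows that these exponents are optimal for every $\alpha_\infty<1/4$. The proof rests on a correlation inequality and an ergodic theorem for block statistics, which we first establish in a general setting.
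\end{abstract}

\section{Introduction}
\label{S1}

We study how accurately a trend can be recovered from a time series when very little is known about the noise. The existing theory falls into two parts.

In the first part the noise is weakly dependent, and the aim is to retain the rates known for independent Gaussian errors. \citet{AH05} achieved this for independent errors with heavy tails by means of a median filter. For a trend of bounded variation, \citet{NL25} obtained a mean squared error of order $n^{-2/3}\log n$ under summable covariances and fourth-order cumulants. They removed the logarithm for errors with more than four moments whose strong mixing coefficients decay at a sufficiently fast polynomial rate. Slower decay was treated by \citet{DM24} for empirical processes and by \citet{LT26} for the median of means.

In the second part the noise has long memory, and the rates are slower. \citet{HH90} found the optimal rate for a smooth trend, and \citet{Wan96} and \citet{JS97} studied wavelet methods for Gaussian noise. Functions of Gaussian sequences were considered by \citet{CM95} and, with robust estimators, by \citet{BFGS02}. See \citet{CDM26} for recent work on penalized estimators. The standard long-memory models are not strongly mixing \citep{HS67}. This part of the theory therefore relies on a model for the noise or on conditions on its covariances.

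In this paper we show that the worst-case rates in both parts are governed by one quantity, which is defined for every stationary sequence and involves neither moments nor a model. It is the limit $\alpha_\infty$ of the strong mixing coefficients of \citet{Ros56}. We prove that ergodic noise with $\alpha_\infty<1/4$ permits, up to a factor $n^{o(1)}$, the same rates as Gaussian noise with Hurst index
\[
H\,=\,\tfrac12+2\alpha_\infty .
\]
This Gaussian noise itself has the limit $\alpha_\infty$, so it is least favourable. We are not aware of an earlier rate of estimation derived from a bound on the strong mixing coefficients which does not tend to zero.

Section~\ref{S2} describes the model and the results. Section~\ref{S3} contains the two probabilistic facts behind them, with consequences for limit theorems and for subsampling. In Section~\ref{SS4.1} we introduce a location statistic obtained by iterating a trimmed mean, and in Section~\ref{SS4.2} we build the trend estimator from it. Matching lower bounds follow in Section~\ref{SS4.3}. The proofs are given in Section~\ref{S5}, and two auxiliary results in Section~\ref{S6}.

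\section{Assumptions and an outline of the results}
\label{S2}

We observe
\begin{equation}
\label{eq2.1}
Y_t\,=\,f(t/n)\,+\,\eps_t,\qquad t=1,\ldots,n.
\end{equation}
Let $q\in\N$ and $C_0>0$ be fixed. Regarding the trend we assume the following.
\begin{itemize}
\item[{\bf (A1)}] The function $f\colon[0,1]\to\R$ belongs to one of the following classes~$\mathcal F$, with smoothness index~$s$.
\begin{itemize}
\item[(a)] The H\"older class of order $s\in(0,q]$, given by $|f^{(l)}(x)-f^{(l)}(y)|\le C_0|x-y|^{s-l}$, where $l=\lceil s\rceil-1$.
\item[(b)] The functions with total variation $\TV(f)\le C_0$. Here $s=1$.
\item[(c)] The level shifts $f=c_1+c_2\1_{(1/2,1]}$ with $c_1,c_2\in\R$. Here $s=\infty$.
\end{itemize}
\end{itemize}
For a strictly stationary sequence $(\eps_t)_{t\in\Z}$ put
\[
\alpha(m)=\sup\big\{|P(A\cap B)-P(A)P(B)|\colon\; A\in\sigma(\eps_t,\,t\le0),\; B\in\sigma(\eps_t,\,t\ge m)\big\}.
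\]
These coefficients are nonincreasing and never exceed $1/4$. Let $\alpha_\infty=\lim_{m\to\infty}\alpha(m)$. Strong mixing means that $\alpha_\infty=0$. We only exclude the other extreme.
\begin{itemize}
\item[{\bf (A2)}] The sequence $(\eps_t)_{t\in\Z}$ is strictly stationary and ergodic, and $\alpha_\infty<1/4$.
\end{itemize}
Thus it suffices that a single coefficient $\alpha(m)$ is smaller than its trivial bound.

For an example, let $(Z_t)$ be a Gaussian FARIMA$(0,d,0)$ sequence with $0\le d<1/2$, and let $(\zeta_t)$ be an independent stationary strongly mixing sequence. Then $\eps_t=g(Z_t,\ldots,Z_{t-l},\zeta_t)$ satisfies {\bf (A2)} with $\alpha_\infty\le d/2$, for every measurable~$g$. This follows from Theorem~\ref{T4.2} and the subadditivity of $\alpha$ over independent sequences \citep[Section~5]{Bra05}.

Adding a constant to the errors preserves {\bf (A2)}. Hence only the increments
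\[
\Delta_f(t,u)\,=\,f(t/n)-f(u/n)
\]
are identifiable. We bound the error of an estimator $\widehat\Delta$ for individual pairs $(t,u)$. As a global criterion we use the expected proportion of pairs with an error larger than~$x$,
\[
R_n(\widehat\Delta,f,x)\,=\,\frac1{n^2}\sum_{t,u=1}^nP\big(|\widehat\Delta(t,u)-\Delta_f(t,u)|>x\big).
\]
Proposition~\ref{P4.2} shows that the mean squared error need not converge at any polynomial rate under {\bf (A2)}.

Throughout we write
\begin{equation}
\label{eq2.2}
\vartheta\,=\,\frac12-2\alpha_\infty,\qquad r(s,\vartheta)\,=\,\frac{s\vartheta}{s+\vartheta},\qquad r(\infty,\vartheta)\,=\,\vartheta .
\end{equation}
Theorems~\ref{T4.1} and~\ref{T4.2} say that $r(s,\vartheta)$ is the optimal exponent. A single estimator satisfies
\[
\sup_{f\in\mathcal F}R_n\big(\widehat\Delta,f,n^{-r(s,\vartheta)+\eta}\big)\longrightarrow0\qquad\forall\eta>0
\]
for every noise which fulfils {\bf (A2)}. For every value of $\alpha_\infty<1/4$ there is a Gaussian noise for which no estimator has a larger exponent. For trends of bounded variation the exponent is $(1-4\alpha_\infty)/(3-4\alpha_\infty)$.

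The value of $\vartheta$ is suggested by the Gaussian case. There the largest correlation between past and future is $\sin(2\pi\alpha(1))$, and for memory parameter~$d$ it equals $\sin(\pi d)$. Two difficulties arise in general. First, $\alpha$ does not control correlations, not even when it is small. We show that it does so for statistics which change little under a time shift. Second, {\bf (A2)} gives no rate for the averages of a fixed function of the data. We therefore average over a bounded range of scales only, trim the result, and repeat.

\section{Averages of block statistics of a non-mixing sequence}
\label{S3}

We regard random variables as functions of $(\eps_t)_{t\in\Z}$ and denote the shift by~$S$, so that $\eps_t\circ S=\eps_{t+1}$. For Gaussian sequences, \citet{KR60} bounded correlations by $\sin(2\pi\alpha)$. The same bound holds for every ergodic sequence if we consider limits of asymptotically invariant statistics.

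\begin{prop}
\label{P3.1}
Let $(\eps_t)_{t\in\Z}$ be strictly stationary and ergodic. For $m\in\N$ let $A_m$ be a function of $(\eps_t)_{t\le0}$ and $B_m$ a function of $(\eps_t)_{t\ge\ell_m}$, where $\ell_m\to\infty$. Suppose that
\[
A_m\circ S-A_m\to0\quad\mbox{and}\quad B_m\circ S-B_m\to0\qquad\mbox{in probability},
\]
and that $(A_m,B_m)$ converges in distribution to a pair $(A,B)$ with finite variances. Then
\[
|\cov(A,B)|\,\le\,\sin(2\pi\alpha_\infty)\,\sqrt{\var(A)\var(B)} .
\]
\end{prop}

The limit $(A,B)$ need not be Gaussian. The point is that pairs with widely separated indices~$m$ are almost independent, although they all straddle the same gap. This follows by an argument of \citet{Eag76}. The central limit theorem then converts their correlation into dependence between two events, as in the work of \citet{Wit75} on independent copies of a pair.

A bound on the correlation between past and future limits the growth of the variance of partial sums; see Lemma~\ref{L6.1}. This leads to an ergodic theorem which is uniform over all bounded functions of a block. Let
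\[
\sigma(m,N)^2\,=\,\sup_F\;\var\Big(\frac1N\sum_{t=0}^{N-1}F(\eps_{t+1},\ldots,\eps_{t+m})\Big),
\]
where the supremum is taken over all measurable $F\colon\R^m\to[0,1]$.

\begin{thm}
\label{T3.1}
Suppose that {\bf (A2)} holds.
\begin{itemize}
\item[(i)] For all $0<b<\vartheta$ and $k\in\N$,
\[
\limsup_{m\to\infty}\;\sigma(m,km)\,\le\,\frac{4\,k^{-b}}{\sqrt{\cos(\pi b)-\cos(\pi\vartheta)}} .
\]
\item[(ii)] If $m\to\infty$ and $N/m\to\infty$, then $\sigma(m,N)\to0$.
\end{itemize}
\end{thm}

\begin{rem}
These results have two consequences outside trend estimation.
\begin{itemize}
\item[1)] Assume {\bf (A2)}, let $c_n\to\infty$, and suppose that the finite-dimensional distributions of $c_n^{-1}\sum_{1\le t\le nx}\eps_t$, $x\ge0$, converge to those of a process~$Z$ with $\var(Z(x))=x^{2H}$, $H>0$. Then
\[
H\,\le\,\tfrac12+2\alpha_\infty .
\]
Indeed, $Z$ has stationary increments, and Proposition~\ref{P3.1} applies to linear combinations of increments on the two sides of a gap. The gap can be removed because the covariances are continuous. Lemma~\ref{L6.1}, applied to $X_i=Z(i)-Z(i-1)$, gives $K^{2H-2}=O(K^{-2b})$ for all $b<\vartheta$. The case $\alpha_\infty=0$ is classical; see \citet[Chapter~18]{IL71}.
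\item[2)] Suppose that a statistic of $\eps_1,\ldots,\eps_m$ converges in distribution as $m\to\infty$. By Theorem~\ref{T3.1}(ii), its empirical distribution over all blocks of length~$m$ in a sample of size~$n$ converges in probability to the same limit whenever $m\to\infty$ and $m/n\to0$. This is the consistency of subsampling. It was proved by \citet{PR94} under strong mixing and by \citet{BT17} for a class of functions of Gaussian long-memory sequences.
\end{itemize}
\end{rem}

\section{Main results}
\label{S4}

\subsection{Iterated midmeans}
\label{SS4.1}

For a distribution function $G$ let $G^{-1}(v)=\inf\{x\colon G(x)\ge v\}$. The midmean of~$G$ is
\[
M(G)\,=\,2\int_{1/4}^{3/4}G^{-1}(v)\,dv .
\]
Fix an integer $k\ge2$. We define functions $T_j\colon\R^{k^j}\to\R$ recursively. Let $T_0(y_1)=y_1$, and let $T_{j+1}(y)$ be the midmean of the empirical distribution of
\[
T_j(y_{t+1},\ldots,y_{t+k^j}),\qquad 0\le t<(k-1)k^j .
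\]
This resembles the remedian of \citet{RB90}, which iterates medians over disjoint blocks. We use all overlapping blocks so that Theorem~\ref{T3.1} applies, and the midmean so that no condition on a density is needed.

For $y\in\R^h$ with $h\ge k^j$, let $T_j^-(y)$ and $T_j^+(y)$ be the empirical quantiles of orders $1/4$ and $3/4$ of the values $T_j(y_{t+1},\ldots,y_{t+k^j})$, $0\le t\le h-k^j$. These statistics are nondecreasing in each argument and commute with the addition of a constant. Hence
\begin{equation}
\label{eq4.1}
\min_t v_t\;\le\;T_j^\pm(y+v)-T_j^\pm(y)\;\le\;\max_t v_t\qquad\forall y,v\in\R^h .
\end{equation}

Let $G_j$ be the distribution function of $T_j(\eps_1,\ldots,\eps_{k^j})$ and let $\nu_j$ be one of its medians. Put
\[
\nu_j^-=G_j^{-1}(1/8),\qquad\nu_j^+=G_j^{-1}(7/8),\qquad\tau_j=\nu_j^+-\nu_j^- .
\]

\begin{prop}
\label{P4.1}
\begin{itemize}
\item[(i)] For $0<b<\vartheta_0\le1/2$ there is an integer $k_0(b,\vartheta_0)\ge 2$ with the following property. If {\bf (A2)} holds with $\vartheta\ge\vartheta_0$ and if $k\ge k_0(b,\vartheta_0)$, then $\tau_j=O(k^{-jb})$ as $j\to\infty$.
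\item[(ii)] Suppose that {\bf (A2)} holds and let $k\ge2$ be arbitrary. If $j\to\infty$ and $h/k^j\to\infty$, then
\[
P\big(\nu_j^-\le T_j^-(\eps_1,\ldots,\eps_h)\le\nu_j\le T_j^+(\eps_1,\ldots,\eps_h)\le\nu_j^+\big)\longrightarrow1 .
\]
\end{itemize}
\end{prop}

The constant $\nu_j$ is unknown, and in general it is neither the mean nor the median of the errors. By stationarity, however, it is the same in all parts of the sample. It therefore cancels when we estimate increments.

\subsection{A trend estimator which adapts to the noise}
\label{SS4.2}

For an interval of integers $I\subseteq\{1,\ldots,n\}$ with $|I|$ elements let
\[
e_I(f)\,=\,\min_p\;\max_{t\in I}|f(t/n)-p(t)|,
\]
where $p$ runs through the polynomials of degree less than~$q$. For $s\in(0,\infty]$ we call $t$ an \emph{$s$-regular point} of~$f$ if
\[
e_I(f)\,\le\,\Big(\frac{|I|\log n}{n}\Big)^s\qquad\mbox{for all intervals $I\ni t$ with $|I|<n/\log n$}.
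\]
For $s=\infty$ the right-hand side is read as zero.

Under {\bf (A1)} all but $O(n/\log n)$ points are $s$-regular, uniformly in $f\in\mathcal F$. In case~(a), Taylor's formula shows that all points are regular for large~$n$. In case~(c) only points within distance $n/\log n$ of the jump can fail. In case~(b) each irregular point lies in an interval~$I$ on which the variation of $t\mapsto f(t/n)$ exceeds $|I|(\log n)/n$. A minimal subfamily of these intervals with the same union covers no point more than twice. Hence there are at most $2C_0n/\log n$ irregular points.

We first construct confidence intervals. They are indexed by triples
\[
\kappa=(s',k,\beta)\,\in\,(0,\infty]\times\{2,3,\ldots\}\times(0,1).
\]
Given $\kappa$, put
\[
h=\lfloor n^\beta/(2q)\rfloor,\qquad\omega=(n^{\beta-1}\log n)^{s'},
\]
and let $j$ be the largest integer with $k^j\le h/\log n$. For a time point~$t$ choose, by a fixed rule, an interval $I\subseteq\{1,\ldots,n\}$ of $2qh$ points which contains~$t$. Cut it into $2q$ consecutive pieces of $h$ points, and denote every second piece by $I_1,\ldots,I_q$. Let $\mathcal P_t$ be the set of polynomials $p$ of degree less than~$q$ such that
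\begin{equation}
\label{eq4.2}
T_j^-\big((Y-p)|_{I_l}\big)\le\omega\quad\mbox{and}\quad T_j^+\big((Y-p)|_{I_l}\big)\ge-\omega,\qquad l=1,\ldots,q .
\end{equation}
Let $D_\kappa(t)$ be the smallest closed interval which contains $p(t)\pm\omega$ for all $p\in\mathcal P_t$. We set $D_\kappa(t)=\R$ if $\mathcal P_t$ is empty, or if $n$ is so small that $h<\log n$ or $n^\beta\ge n/\log n$. The confidence interval for $\Delta_f(t,u)$ is
\[
D_\kappa(t,u)\,=\,\big\{x-y\colon\;x\in D_\kappa(t),\;y\in D_\kappa(u)\big\}.
\]

We combine these intervals by the intersection rule of \citet{Lep90} and \citet{GN97}. Let $\kappa_1,\kappa_2,\ldots$ be a finite or infinite list of triples which does not depend on~$n$. Take the largest index $i\le n$ for which $D_{\kappa_1}(t,u)\cap\cdots\cap D_{\kappa_i}(t,u)$ is not empty. The estimator $\widehat\Delta(t,u)$ is the point of this intersection nearest to zero.

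\begin{thm}
\label{T4.1}
\begin{itemize}
\item[(i)] Let $s\in(0,\infty]$, and let the list enumerate all triples $(s,k,\beta)$ with rational~$\beta$. Then, for every noise satisfying {\bf (A2)} and every $\eta>0$,
\begin{equation}
\label{eq4.3}
\sup_{f,t,u}\;P\Big(\big|\widehat\Delta(t,u)-\Delta_f(t,u)\big|>n^{-r(s,\vartheta)+\eta}\Big)\longrightarrow0 .
\end{equation}
The supremum is taken over all functions $f$ and all $s$-regular points $t,u$ of~$f$. In particular, for the classes in {\bf (A1)},
\[
\sup_{f\in\mathcal F}\;R_n\big(\widehat\Delta,f,n^{-r(s,\vartheta)+\eta}\big)\longrightarrow0 .
\]
\item[(ii)] For every $\eta>0$ there is a finite list such that (\ref{eq4.3}) holds for every noise satisfying {\bf (A2)} and every $s\in(0,\infty]$ with $r(s,\vartheta)\ge\eta$.
\end{itemize}
\end{thm}

The estimator in~(i) depends only on $s$ and~$q$. The one in~(ii) also adapts to the smoothness, with an arbitrarily small prescribed loss in the exponent.

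\begin{rem}
\begin{itemize}
\item[1)] If $(\eps_t)$ and $(-\eps_t)$ have the same law, then we may take $\nu_j=0$, because $T_j$ is odd. The same proof, with $D_\kappa(t)$ in place of $D_\kappa(t,u)$, then gives the rate (\ref{eq4.3}) for $f(t/n)$ itself.
\item[2)] The convergence is uniform in the trend but not in the law of the errors. This is unavoidable, since {\bf (A2)} does not even restrict their scale. Unlike \citet{NL25}, we also need stationarity. The estimator serves to establish the exponent, and we make no claim about its performance in moderate samples.
\end{itemize}
\end{rem}

\subsection{Lower bounds}
\label{SS4.3}

Let $\lambda$ be the uniform distribution on the unit circle. For $0\le d<1/2$, the Gaussian FARIMA$(0,d,0)$ sequence is the centred stationary Gaussian sequence with
\[
\cov(\eps_0,\eps_l)\,=\,\int z^l\,|1-z|^{-2d}\,d\lambda(z).
\]
It is ergodic because its spectral measure has no atoms. The next theorem shows that the exponent in Theorem~\ref{T4.1} cannot be improved, even if the law of the errors is known.

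\begin{thm}
\label{T4.2}
Let $0\le a<1/4$ and let $(\eps_t)$ be the Gaussian FARIMA$(0,2a,0)$ sequence. Then $\alpha(m)=a$ for all $m\ge1$. For each class $\mathcal F$ in {\bf (A1)} there is a constant $c>0$ such that
\[
\liminf_{n\to\infty}\;\inf_{\widehat\Delta}\;\sup_{f\in\mathcal F}\;R_n\big(\widehat\Delta,f,c\,n^{-r(s,1/2-2a)}\big)\,\ge\,\frac18,
\]
where the infimum is taken over all estimators.
\end{thm}

Letting $a\uparrow1/4$, we see that no positive exponent is valid for all stationary ergodic errors. Our last result explains why the criterion $R_n$ has to disregard a small proportion of the time points. As in Proposition~3.1 of \citet{NL25}, the noise is chosen to imitate the signal.

\begin{prop}
\label{P4.2}
There are a stationary strongly mixing sequence $(\eps_t)$ with finite moments of all orders and a constant $c>0$ such that, for all large~$n$,
\[
\inf_{\widehat\Delta}\;\sup_{\TV(f)\le2}\;\frac1{n^2}\sum_{t,u=1}^nE\big[\big(\widehat\Delta(t,u)-\Delta_f(t,u)\big)^2\big]\,\ge\,\frac{c}{(\log n)^2}.
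\]
\end{prop}

\section{Proofs of the main results}
\label{S5}

\begin{proof}[Proof of Proposition~\ref{P3.1}]
We may assume that $A$ and $B$ have positive variances. Let $\varrho$ be the absolute value of their correlation and $\Lambda$ their joint law.

We first show that $(A_m,B_m)$ is asymptotically independent of any fixed random variable. Fix $x,y\in\R$, put $\phi_m=\exp\{{\rm i}(xA_m+yB_m)\}$, and let $W$ be a bounded complex function of $(\eps_t)$. By assumption, $E|\phi_m\circ S^l-\phi_m|\to0$ for each fixed~$l$. Hence, for fixed $N$ and $\overline W_N=N^{-1}\sum_{l=0}^{N-1}W\circ S^l$,
\[
E[W\phi_m]\,=\,\frac1N\sum_{l=0}^{N-1}E\big[(W\circ S^l)(\phi_m\circ S^l)\big]\,=\,E[\overline W_N\phi_m]+o(1).
\]
Therefore $\limsup_m|E[W\phi_m]-EW\,E\phi_m|\le E|\overline W_N-EW|$. By the ergodic theorem the right-hand side tends to zero as $N\to\infty$. Thus
\begin{equation}
\label{eq5.1}
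E[W\phi_m]\longrightarrow EW\cdot E\exp\{{\rm i}(xA+yB)\}.
\end{equation}

Now fix $\ell\in\N$. Let $\mathcal L_0$ be the set of laws of all pairs $(A',B')$ such that $A'$ is a function of $(\eps_t)_{t\le0}$ and $B'$ is a function of $(\eps_t)_{t\ge\ell}$. Let $\mathcal L$ be its closure under weak convergence.

If $(A',B')$ is such a pair, with law $\Lambda'$, then so is $(A'+A_m,B'+B_m)$ for large~$m$. By (\ref{eq5.1}) with $W=\exp\{{\rm i}(xA'+yB')\}$, the law of the latter pair converges to the convolution $\Lambda'*\Lambda$. Since convolution with $\Lambda$ is weakly continuous, it maps $\mathcal L$ into itself. The point mass at the origin belongs to $\mathcal L$, and hence so do all convolution powers of~$\Lambda$. Moreover, $\mathcal L$ is invariant under affine transformations of each coordinate. By the central limit theorem, $\mathcal L$ contains the law of a normal pair $(\xi,\zeta)$ with standard marginals and correlation~$\varrho$.

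Every law in $\mathcal L_0$ satisfies
\[
P(A'>0,B'>0)-P(A'>0)P(B'>0)\,\le\,\alpha(\ell).
\]
The coordinate axes are null sets for $(\xi,\zeta)$, so this inequality passes to the limit. Sheppard's formula gives
\[
\frac{\arcsin\varrho}{2\pi}\,=\,P(\xi>0,\zeta>0)-\frac14\,\le\,\alpha(\ell).
\]
The assertion follows as $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3.1}]
Put $c_b=\cos(\pi b)-\cos(\pi\vartheta)\in(0,1]$ and fix $K\in\N$. We first show that
\begin{equation}
\label{eq5.2}
\limsup_{m\to\infty}\;\sigma(m,3Km)^2\,\le\,K^{-2b}/c_b .
\end{equation}
For each $m$ choose $F_m=F_m(\eps_1,\ldots,\eps_m)$ which attains the supremum defining $\sigma(m,3Km)^2$ up to $1/m$. Let
\[
X_{m,i}\,=\,\frac1m\sum_{t=0}^{m-1}F_m\circ S^{t+(3i-2)m},\qquad i\in\Z .
\]
This sequence is stationary in~$i$, takes values in $[0,1]$, and satisfies $|X_{m,i}\circ S-X_{m,i}|\le1/m$. For $i\le0$ the variable $X_{m,i}$ is a function of $(\eps_t)_{t<0}$, and for $i\ge1$ it is a function of $(\eps_t)_{t>m}$. The average of $3Km$ consecutive shifts of $F_m$ is the mean of three shifted copies of $K^{-1}\sum_{i=1}^KX_{m,i}$. Therefore
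\begin{equation}
\label{eq5.3}
\sigma(m,3Km)^2\,\le\,\var\Big(\frac1K\sum_{i=1}^KX_{m,i}\Big)+\frac1m .
\end{equation}

Choose a subsequence along which the upper limit in (\ref{eq5.2}) is attained and $(X_{m,i})_{i\in\Z}$ converges in distribution in the compact space $[0,1]^\Z$. The limit $(X_i)_{i\in\Z}$ is stationary, $\var(X_0)\le1/4$, and all covariances converge. We apply Proposition~\ref{P3.1} to finite linear combinations of the $X_{m,i}$ with $i\le0$ and of those with $i\ge1$. Since $\sin(2\pi\alpha_\infty)=\cos(\pi\vartheta)$, this shows that $(X_i)$ satisfies the hypothesis of Lemma~\ref{L6.1}. That lemma and (\ref{eq5.3}) give (\ref{eq5.2}).

If $N=lN'+N''$ with integers $l,N'\ge1$ and $N''\ge0$, then Minkowski's inequality yields
\begin{equation}
\label{eq5.4}
\sigma(m,N)\,\le\,\sigma(m,N')+N''/(2N).
\end{equation}
Assertion (i) is trivial for $k\le2$. For $k\ge3$ take $K=\lfloor k/3\rfloor\ge k/5$. Then (\ref{eq5.2}) and (\ref{eq5.4}) imply
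\[
\limsup_{m\to\infty}\sigma(m,km)\,\le\,c_b^{-1/2}(k/5)^{-b}+k^{-1}\,\le\,4c_b^{-1/2}k^{-b}.
\]
For (ii) we use (\ref{eq5.4}) with $N'=km$ and $N''<km$, and then let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P4.1}]
(i) Write $\sigma_j=\sigma(k^j,(k-1)k^j)$ and $b'=(b+\vartheta_0)/2$. By Theorem~\ref{T3.1}(i),
\[
\limsup_{j\to\infty}\sigma_j\,\le\,4\big(\cos(\pi b')-\cos(\pi\vartheta_0)\big)^{-1/2}(k-1)^{-b'}.
\]
Choose $k_0$ such that the right-hand side is smaller than $\min\{1/50,\,k^{-b}/16\}$ for all $k\ge k_0$. For such~$k$ and all large~$j$ we have
\begin{equation}
\label{eq5.5}
\sigma_j\,\le\,\min\{1/50,\;k^{-b}/16\}.
\end{equation}

Let $\widehat G$ be the empirical distribution function in the definition of $T_{j+1}$, evaluated at the errors, so that $T_{j+1}=M(\widehat G)$. Under $G_j$ each of the sets $(-\infty,\nu_j^-)$ and $(\nu_j^+,\infty)$ has probability at most $1/8$. Let $\Omega$ be the event that both have empirical probability less than $1/4$. By Chebyshev's inequality and (\ref{eq5.5}),
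\[
P(\Omega^c)\,\le\,128\,\sigma_j^2\,<\,1/16 .
\]
On $\Omega$ and for $v\in[1/4,3/4]$, both $\widehat G^{-1}(v)$ and $G_j^{-1}(v)$ lie in $[\nu_j^-,\nu_j^+]$. Hence
\[
\big|\widehat G^{-1}(v)-G_j^{-1}(v)\big|\,=\,\int_{\nu_j^-}^{\nu_j^+}\big|\1(\widehat G(x)<v)-\1(G_j(x)<v)\big|\,dx .
\]
Integration over $v$ shows that, on $\Omega$,
\[
|T_{j+1}-M(G_j)|\;\le\;V:=2\int_{\nu_j^-}^{\nu_j^+}\big|\widehat G(x)-G_j(x)\big|\,dx .
\]
Minkowski's inequality gives $(EV^2)^{1/2}\le2\sigma_j\tau_j$, and so $P(V>8\sigma_j\tau_j)\le1/16$. Thus $T_{j+1}$ lies with probability greater than $7/8$ in a fixed closed interval of length $16\sigma_j\tau_j$. This interval must contain $\nu_{j+1}^-$ and $\nu_{j+1}^+$. Consequently
\[
\tau_{j+1}\,\le\,16\,\sigma_j\tau_j\,\le\,k^{-b}\tau_j
\]
for all large~$j$. Since every $\tau_j$ is finite, this proves~(i).

(ii) Under $G_j$ the sets $(-\infty,\nu_j^-)$ and $(\nu_j^+,\infty)$ have probability at most $1/8$, and the sets $(-\infty,\nu_j)$ and $(\nu_j,\infty)$ have probability at most $1/2$. By Theorem~\ref{T3.1}(ii), with probability tending to one the first two have empirical probability less than $1/4$ and the last two less than $3/4$. This implies the four stated inequalities.
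\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4.1}]
We begin with a fixed triple $\kappa=(s',k,\beta)$ such that $s'\le s$. Let $n$ be large and let $t$ be $s$-regular. Since $|I|\le n^\beta<n/\log n$, we have $e_I(f)\le\omega$. Hence there is a polynomial $p_0$ of degree less than~$q$ with
\[
|f(v/n)+\nu_j-p_0(v)|\,\le\,\omega\qquad\forall v\in I .
\]
Let $\Omega_\kappa(t)$ be the event that
\[
\nu_j^-\le T_j^-(\eps|_{I_l})\le\nu_j\le T_j^+(\eps|_{I_l})\le\nu_j^+,\qquad l=1,\ldots,q .
\]
By stationarity its probability depends neither on~$t$ nor on~$f$. By Proposition~\ref{P4.1}(ii) it tends to one. On this event (\ref{eq4.1}) gives
\begin{equation}
\label{eq5.6}
-\tau_j-\omega\le T_j^-\big((Y-p_0)|_{I_l}\big)\le\omega,\qquad-\omega\le T_j^+\big((Y-p_0)|_{I_l}\big)\le\tau_j+\omega .
\end{equation}
Thus $p_0\in\mathcal P_t$, and $f(t/n)+\nu_j\in D_\kappa(t)$.

Now let $p\in\mathcal P_t$ be arbitrary and put $g=p_0-p$. From (\ref{eq4.1}), (\ref{eq4.2}) and (\ref{eq5.6}) we obtain
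\[
\min_{I_l}g\,\le\,\tau_j+2\omega,\qquad\max_{I_l}g\,\ge\,-\tau_j-2\omega .
\]
By continuity there is a real number $x_l$ in the convex hull of $I_l$ with $|g(x_l)|\le\tau_j+2\omega$. The points $x_1,\ldots,x_q$ are at least $h$ apart and within distance $2qh$ of~$t$. Lagrange's interpolation formula yields
\[
|g(t)|\,\le\,q(2q)^{q-1}(\tau_j+2\omega).
\]
The same argument applies at~$u$, with the same constant~$\nu_j$. We conclude that on $\Omega_\kappa(t)\cap\Omega_\kappa(u)$
\begin{equation}
\label{eq5.7}
\Delta_f(t,u)\in D_\kappa(t,u)\qquad\mbox{and}\qquad{\rm length}\big(D_\kappa(t,u)\big)\le C_q(\tau_j+\omega),
\end{equation}
where $C_q$ depends only on~$q$.

Call $\kappa$ \emph{suitable} for $(s,\vartheta)$ if $s'\le s$ and if there are $0<b<\vartheta_0\le\vartheta$ such that $k\ge k_0(b,\vartheta_0)$ and
\begin{equation}
\label{eq5.8}
\min\{\beta b,\;(1-\beta)s'\}\,>\,r(s,\vartheta)-\eta .
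\end{equation}
Since $k^j$ is of the exact order $n^\beta/\log n$, Proposition~\ref{P4.1}(i) shows that for a suitable triple the length in (\ref{eq5.7}) is $o(n^{-r(s,\vartheta)+\eta})$.

Suppose that the list contains a suitable triple $\kappa_i$ and that $\kappa_1,\ldots,\kappa_i$ all have first component at most~$s$. Then (\ref{eq5.7}) holds simultaneously for these finitely many triples with probability tending to one, uniformly in $f$, $t$ and~$u$. In that case the first $i$ intervals have a common point, and so $\widehat\Delta(t,u)\in D_{\kappa_i}(t,u)$ for $n\ge i$. This gives (\ref{eq4.3}). It remains to find such a triple in the list.

(i) We have $\sup_\beta\min\{\beta b,(1-\beta)s\}=r(s,b)$, which tends to $r(s,\vartheta)$ as $b\uparrow\vartheta$. Hence (\ref{eq5.8}) holds with $s'=s$ for some $b<\vartheta$ and some rational~$\beta$. The triple $(s,k_0(b,\vartheta),\beta)$ is then suitable. The assertion about $R_n$ follows because the proportion of irregular points is $O(1/\log n)$.

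(ii) The set $\mathcal K=\{(s,\vartheta)\in(0,\infty]\times(0,1/2]\colon r(s,\vartheta)\ge\eta\}$ is compact. For each of its points choose $s'<s$, $b<\vartheta_0<\vartheta$ and $\beta$ such that (\ref{eq5.8}) holds, and put $k=k_0(b,\vartheta_0)$. All these inequalities are strict, so $(s',k,\beta)$ is suitable on a neighbourhood of the point. Finitely many such neighbourhoods cover~$\mathcal K$. The corresponding triples, arranged in increasing order of~$s'$, form the required list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4.2}]
Put $d=2a$, $\vartheta_a=1/2-d$ and $w(z)=|1-z|^{-2d}$.

We first show that $\alpha(1)\le a$. Let $U=\sum_{l\ge0}c_l\eps_{-l}$ and $V=\sum_{l\ge0}c_l'\eps_{l+1}$ be finite real linear combinations, and put $F_1(z)=\sum c_lz^l$ and $F_2(z)=\sum c_l'z^l$. The function $\Psi(z)=(1-z)^{-2d}$ belongs to the Hardy space $H^1$, and therefore $\int zF_1F_2\Psi\,d\lambda=0$. Hence
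\[
\cov(U,V)\,=\,\int zF_1F_2\,w\,d\lambda\,=\,\int zF_1F_2\,\big(w-\cos(\pi d)\Psi\big)\,d\lambda .
\]
On the circle we have $\Psi=we^{{\rm i}\phi}$ with $|\phi|\le\pi d$, and
\[
\big|1-\cos(\pi d)e^{{\rm i}\phi}\big|^2\,=\,1-2\cos(\pi d)\cos\phi+\cos^2(\pi d)\,\le\,\sin^2(\pi d).
\]
The Cauchy--Schwarz inequality gives $|\cov(U,V)|\le\sin(\pi d)\sqrt{\var(U)\var(V)}$. By Lemma~\ref{L6.2}, $\alpha(1)\le d/2=a$.

Next, let $\Gamma$ be the covariance matrix of $(\eps_1,\ldots,\eps_n)$ and put $\|v\|_*^2=v^T\Gamma^{-1}v$. The total variation distance between $N(v,\Gamma)$ and $N(v',\Gamma)$ is at most $\|v-v'\|_*/2$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\|v\|_*^2\,=\,\sup_{y\ne0}\frac{(y^Tv)^2}{y^T\Gamma y}\,\le\,\int\Big|\sum_tv_tz^t\Big|^2\,|1-z|^{2d}\,d\lambda(z).
\]
If $v$ is the indicator of an interval with at most $h$ points, then $|\sum_tv_tz^t|\le\min\{h,2/|1-z|\}$. Since $d<1/2$, it follows that
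\begin{equation}
\label{eq5.9}
\|v\|_*\,\le\,C_d\,h^{\vartheta_a}.
\end{equation}
A unimodal vector with values in $[0,1]$ which is supported on $h$ consecutive points is an average of such indicators. It therefore satisfies (\ref{eq5.9}) as well.

Let $s<\infty$. Choose a smooth unimodal function $\varphi\colon\R\to[0,1]$ which vanishes outside $(0,1)$ and equals one on $[1/4,3/4]$. Put $h=\lceil n^{s/(s+\vartheta_a)}\rceil$ and $\delta=c_0(h/n)^s$, and consider
\[
f_\xi(x)\,=\,\delta\sum_{0\le l\le n/h}\xi_l\,\varphi(nx/h-l),\qquad\xi_l\in\{0,1\}.
\]
If $c_0>0$ is small enough, all these functions belong to~$\mathcal F$. Moreover, $\delta h^{\vartheta_a}\le2^{s+1}c_0$. By (\ref{eq5.9}) we may thus assume that changing one $\xi_l$ alters the law of the data by at most $1/2$ in total variation.

Consider a pair $(t,u)$ such that $\varphi(t/h-l)=1$ and $\varphi(u/h-l)=0$ for some~$l$. Changing $\xi_l$ alters $\Delta_{f_\xi}(t,u)$ by~$\delta$. For any estimator, the two probabilities of an error larger than $\delta/3$ therefore add up to at least $1/2$. The average of this probability over all $\xi$ is then at least $1/4$. The proportion of such pairs tends to $1/2$, and so
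\[
\max_\xi R_n(\widehat\Delta,f_\xi,\delta/3)\,\ge\,1/8-o(1).
\]
Since $\delta\ge c_0n^{-r(s,\vartheta_a)}$, this is the asserted bound. For $s=\infty$ the same argument applies to the two functions $0$ and $c_0n^{-\vartheta_a}\1_{(1/2,1]}$ and to the pairs $(t,u)$ on opposite sides of the jump.

Finally, if $\alpha_\infty$ were smaller than~$a$, Theorem~\ref{T4.1} would contradict this lower bound. Hence $a\le\alpha_\infty\le\alpha(m)\le\alpha(1)\le a$ for all $m\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P4.2}]
Let $\zeta_{i,v}$, $i\ge1$, $v\in\Z$, be independent Bernoulli variables with success probabilities $\pi_i=2^{-i}i^{-2}$, and put
\[
\eps_t\,=\,\sum_{i\ge1}\;\sum_{t-2^i<v\le t}\zeta_{i,v}.
\]
This is a sum of independent Bernoulli variables with finite total mean, so all its moments are finite. The sequences $(\eps_t)_{t\le0}$ and $(\eps_t)_{t\ge m}$ share only variables $\zeta_{i,v}$ with $2^i>m$ and $-2^i<v\le0$. Deleting these from the second sequence makes it independent of the first, and changes it with probability at most $\sum_{i\colon2^i>m}i^{-2}$. Hence $\alpha(m)\to0$.

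For large $n$ let $i$ be minimal with $n\pi_i\le1/2$. Then $n\pi_i\ge1/16$, and $\gamma=2^i/n$ is of the exact order $(\log n)^{-2}$. For $1\le v\le n/2$ let $f_v$ be the indicator of $[v/n,(v+2^i)/n)$. Let $E_0$ be the event that all $\zeta_{i,v}$ with $1\le v\le n/2$ vanish, and let $E_v$ be the event that $\zeta_{i,v}$ is the only nonzero one among them. Then $P(E_0)\ge3/4$ and $P(E_v)\ge3/(64n)$.

The law of the data under $f=f_v$ given $E_0$ equals their law under $f=0$ given $E_v$. Moreover, $n^{-2}\sum_{t,u}\Delta_{f_v}(t,u)^2=2\gamma(1-\gamma)$. The two conditional risks therefore add up to at least $\gamma(1-\gamma)$. Either the first one is at least $\gamma(1-\gamma)/2$ for some~$v$, or the second one is at least this large for all~$v$. Accordingly, the risk at $f_v$ or the risk at~$0$ is at least a constant multiple of~$\gamma$.
\end{proof}

\section{Two auxiliary results}
\label{S6}

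The first lemma is a quantitative form of one direction of the theorem of \citet{HS60}. We give a direct proof because we need a constant which does not depend on the sequence. It uses the device from the classical proof of Kolmogorov's inequality for conjugate functions.

\begin{lem}
\label{L6.1}
Let $0<b<\vartheta\le1/2$ and let $(X_i)_{i\in\Z}$ be weakly stationary. Suppose that
\[
|\cov(U,V)|\,\le\,\cos(\pi\vartheta)\sqrt{\var(U)\var(V)}
\]
for all finite real linear combinations $U$ of $(X_i)_{i\le0}$ and $V$ of $(X_i)_{i\ge1}$. Then, for all $K\in\N$,
\[
\var\Big(\frac1K\sum_{i=1}^KX_i\Big)\,\le\,\frac{4\var(X_0)}{\cos(\pi b)-\cos(\pi\vartheta)}\;K^{-2b}.
\]
\end{lem}

\begin{proof}
Let $\mu$ be the spectral measure on the unit circle, so that $\cov(X_0,X_l)=\int z^l\,d\mu$. For a real polynomial $F(z)=\sum c_lz^l$ we apply the hypothesis to $U=\sum c_lX_{-l}$ and $V=\sum c_lX_{l+1}$. This gives
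\begin{equation}
\label{eq6.1}
\Big|\int zF^2\,d\mu\Big|\,\le\,\cos(\pi\vartheta)\int|F|^2\,d\mu .
\end{equation}
By uniform approximation, (\ref{eq6.1}) extends to power series with real coefficients and radius of convergence larger than one.

For $0<x<1$ let $\Psi(z)=(1-xz)^{-2b}$ on the disc $|z|<1/x$. There $1-xz$ has positive real part. Hence $|\arg\Psi|\le\pi b$, and $\Psi-1$ vanishes only at the origin, where its derivative is $2bx>0$. It follows that $\Psi-1=zF^2$ for a function $F$ which is holomorphic on this disc and has real coefficients. By (\ref{eq6.1}),
\begin{align*}
\cos(\pi b)\int|\Psi|\,d\mu-\var(X_0)
&\,\le\,{\rm Re}\int(\Psi-1)\,d\mu\\
&\,\le\,\cos(\pi\vartheta)\int|\Psi-1|\,d\mu\\
&\,\le\,\cos(\pi\vartheta)\int|\Psi|\,d\mu+\var(X_0).
\end{align*}
We rearrange and let $x\uparrow1$. Fatou's lemma yields
\[
\int|1-z|^{-2b}\,d\mu\,\le\,\frac{2\var(X_0)}{\cos(\pi b)-\cos(\pi\vartheta)} .
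\]
The assertion follows because, on the circle,
\[
\Big|\frac1K\sum_{i=1}^Kz^i\Big|^2\,\le\,\min\Big\{1,\frac2{K|1-z|}\Big\}^{2b}\,\le\,2K^{-2b}\,|1-z|^{-2b}.\qedhere
\]
\end{proof}

The second lemma is a consequence of the following theorem of \citet{Bor85}; see also \citet{MN15}. Let $\xi$ and $\zeta'$ be jointly Gaussian standard normal vectors in $\R^D$ whose cross-covariance matrix is $\varrho$ times the identity, $0\le\varrho<1$. If $A$ and $B$ are Borel sets with $P(\xi\in A)=P(\xi_1\le x)$ and $P(\zeta'\in B)=P(\zeta_1'\le y)$, then
\begin{equation}
\label{eq6.2}
P(\xi\in A,\;\zeta'\in B)\,\le\,P(\xi_1\le x,\;\zeta_1'\le y).
\end{equation}

\begin{lem}
\label{L6.2}
Let $(\eps_t)$ be a stationary Gaussian sequence and $0\le\varrho<1$. Suppose that $|\cov(U,V)|\le\varrho\sqrt{\var(U)\var(V)}$ for all finite linear combinations $U$ of $(\eps_t)_{t\le0}$ and $V$ of $(\eps_t)_{t\ge1}$. Then $\alpha(1)\le(\arcsin\varrho)/(2\pi)$.
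\end{lem}

\begin{proof}
The case $\varrho=0$ is trivial. By approximation it suffices to consider events which depend on finitely many variables. We pass to canonical coordinates and add independent coordinates if necessary. The events then take the form $\{\xi\in A\}$ and $\{\zeta\in B\}$, where the pairs $(\xi_i,\zeta_i)$, $i=1,\ldots,D$, are independent and normal, with standard marginals and correlations $\varrho_i\in[0,\varrho]$.

We may represent $\zeta$ as
\[
\zeta_i\,=\,(\varrho_i/\varrho)\,\zeta_i'+\sqrt{1-\varrho_i^2/\varrho^2}\;W_i,
\]
where $(\xi,\zeta')$ is as in (\ref{eq6.2}) and $W$ is an independent standard normal vector. After conditioning on~$W$, it is enough to bound the covariance of the indicators of $\{\xi\in A\}$ and $\{\zeta'\in B'\}$ for an arbitrary Borel set~$B'$.

Let $\phi_v$ be the standard bivariate normal density with correlation~$v$. It is the derivative with respect to~$v$ of the corresponding distribution function. By (\ref{eq6.2}) the covariance is therefore at most
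\[
\sup_{x,y}\int_0^\varrho\phi_v(x,y)\,dv\,\le\,\int_0^\varrho\frac{dv}{2\pi\sqrt{1-v^2}}\,=\,\frac{\arcsin\varrho}{2\pi}.
\]
Replacing $A$ by its complement gives the same bound for the negative of the covariance.
\end{proof}

\end{document}
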